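\documentclass[a4paper,notitlepage,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\numberwithin{equation}{section}

\begin{document}
\title{The Distribution of the Hybrid Quantile Regression Estimator for GARCH
Models with Heavy-Tailed Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional quantiles of financial returns are often estimated from a GARCH model
whose innovations have heavy tails. The hybrid estimator of Zheng, Zhu, Li and Xiao
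is known to be asymptotically normal when the innovations have a finite fourth
moment. This paper approximates its distribution, uniformly over convex sets, by
that of an explicit sum of independent random vectors. If the innovations have a
moment of order $2r$, with $4/3<r\le2$, the error is at most $n^{1-3r/4}$ up to a
power of $\log n$. The approximation therefore remains valid without a fourth
moment, and it has nearly root-$n$ accuracy under the original assumptions. The
normal limit is shown to be less accurate in general: for Student's $t_5$
innovations its error has exact order $n^{-1/4}$. A necessary and sufficient
condition for root-$n$ consistency and a stable limit law are also derived.
\end{abstract}

\section{Introduction}

The Value-at-Risk of a financial return is a conditional quantile. It is commonly
computed from the GARCH$(p,q)$ model of Bollerslev (1986),
\begin{equation}\label{garch}
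x_t=\sqrt{h_t}\,\eta_t,\qquad
h_t=\alpha_0+\sum_{i=1}^q\alpha_ix_{t-i}^2+\sum_{j=1}^p\beta_jh_{t-j},
\end{equation}
where the innovations $\eta_t$ are independent and identically distributed
(i.i.d.). Inference on such a quantile rests on an approximation to the sampling
distribution of its estimator. Returns often remain heavy-tailed after division by
their volatility, so it matters how this approximation depends on the tails of
$\eta_t$.

Direct quantile regression for \eqref{garch}, studied by Lee and Noh (2013), is a
nonconvex problem. Building on Xiao and Koenker (2009), Zheng, Zhu, Li and Xiao
(2018), hereafter ZZLX, fit the model by the Gaussian quasi-maximum likelihood
estimator (QMLE) and then run a linear quantile regression for $x_t^2\sgn(x_t)$.
Their main result, Theorem 1, states that this hybrid estimator is asymptotically
normal if $E\eta_t^4<\infty$. Wang, Zhu, Li and Li (2022) treat first-order
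asymmetric power models, including nonstationary ones, and weaken the moment
condition by changing the first-step estimator. Normal limits for other estimators
of the Value-at-Risk are given by Francq and Zako\"ian (2015) and Lei and Zhu (to
appear). For the QMLE alone, Hall and Yao (2003) and Mikosch and Straumann (2006)
obtain stable limits when $E\eta_t^4=\infty$. These results identify limit laws but
do not bound the distance to them.

Such a bound is harder to obtain for quantile regression than for smooth
estimators, because the remainder in the Bahadur representation has order
$n^{-1/4}$. The closest earlier work is Portnoy (2012), who proves a normal
approximation with error $n^{-1/2}(\log n)^{3/2}$ for independent responses and
fixed regressors satisfying a Cram\'er-type condition. Berry--Esseen bounds are also
available for sample quantiles of dependent data (Lahiri and Sun, 2009), for
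M-estimators of independent data (Shao and Zhang, 2022), and for sums of functions
of GARCH processes (H\"ormann, 2008; Jirak, 2016). They do not cover the hybrid
estimator. Its regressors depend on past innovations and on a first step whose
score may have no third, or even no second, moment.

This paper strengthens Theorem 1 of ZZLX for the same estimator and for all orders
$p\ge0$ and $q\ge1$. We compare the estimator with a sum of i.i.d.\ copies of its
influence function. The comparison requires only a moment of $\eta_t$ of order
greater than $8/3$. With four moments its error is $n^{-1/2}$ up to logarithms,
although the error of the normal limit can then be as large as $1/\log n$. We also
bound the latter error from both sides. To our knowledge, these are the first
error bounds for the distribution of this estimator.

The proof uses the Kac--Rice formula for the density of a root of an estimating
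equation, as in Almudevar, Field and Robinson (2000). From Portnoy (2012) we borrow
the use of a small independent perturbation and of the Cauchy--Binet formula. We
also exploit the observation, which he attributes to Knight, that the Bahadur
remainder is asymptotically centered. Approximation by $m$-dependent variables is
standard for GARCH processes; see H\"ormann (2008). The main additional step is
Lemma \ref{smooth}. For a perturbation whose characteristic function has compact
support, it replaces a kernel of width about $n^{-1/2}$ by one of width
$(\log n)^{-2}$. Taylor expansions then suffice, with no Cram\'er condition and no
Gaussian approximation.

Section 2 describes the estimator and gives the main theorem. Section 3 measures
the accuracy of the normal limit, Section 4 treats an infinite fourth moment, and
Section 5 concludes. The proofs are in the appendix. We write $\|\cdot\|$ for the
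Euclidean norm and, for random vectors $X$ and $Y$,
\[
\D(X,Y)=\sup\{|P(X\in A)-P(Y\in A)|:\ A\text{ is a convex Borel set}\}.
\]
The letters $C$ and $c$ denote positive constants that may depend on the model,
the parameter space, the quantile level and the moment order, but not on $n$.

\section{The Hybrid Estimator and Its Approximation by Independent Sums}

Let $d=p+q+1$ and $\theta=(\alpha_0,\dots,\alpha_q,\beta_1,\dots,\beta_p)'$, with
true value $\theta_0$. The parameter space is
\[
\Theta=\{\theta\in[\underline\theta,\overline\theta]^d:
\beta_1+\dots+\beta_p\le\rho_0\},\qquad
0<\underline\theta<\overline\theta,\quad p\underline\theta<\rho_0<1.
\]
Let $h_t(\theta)$ be the stationary solution of
\begin{equation}\label{filter}
h_t(\theta)=\theta'z_t(\theta),\qquad
z_t(\theta)=(1,x_{t-1}^2,\dots,x_{t-q}^2,h_{t-1}(\theta),\dots,h_{t-p}(\theta))'.
\end{equation}
As in ZZLX, the observable versions $\wt h_t(\theta)$ and $\wt z_t(\theta)$ are
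computed with every presample value equal to $s_n=n^{-1}\sum_{t=1}^nx_t^2$.

Put $T(x)=x^2\sgn(x)$, $y_t=T(x_t)$ and $\varepsilon_t=T(\eta_t)$, so that
$y_t=h_t\varepsilon_t$. Fix $\tau\in(0,1)$ and let $b$ be the $\tau$th quantile of
$\varepsilon_t$. The conditional $\tau$th quantile of $y_t$ is
$\theta_{\tau0}'z_t(\theta_0)$, where $\theta_{\tau0}=b\theta_0$. With
$\psi_\tau(x)=\tau-\one(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$, the procedure of
ZZLX has three steps. Any measurable minimizers may be used.
\begin{itemize}
\item \textit{Step E1.} Compute
$\wt\theta_n=\argmin_{\theta\in\Theta}\sum_{t=1}^n\wt\ell_t(\theta)$, where
$\wt\ell_t(\theta)=x_t^2/\wt h_t(\theta)+\log\wt h_t(\theta)$. Set
$\wt h_t=\wt h_t(\wt\theta_n)$ and $\wt z_t=\wt z_t(\wt\theta_n)$.
\item \textit{Step E2.} Compute
$\wh\theta_{\tau n}=\argmin_{\vartheta\in\mathbb R^d}
\sum_{t=1}^n\wt h_t^{-1}\rho_\tau(y_t-\vartheta'\wt z_t)$.
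\item \textit{Step E3.} Estimate the conditional quantile
$Q_{n+1}=T^{-1}(bh_{n+1})$ of $x_{n+1}$ by
$\wh Q_{n+1}=T^{-1}(\wh\theta_{\tau n}'\wt z_{n+1})$.
\end{itemize}

\begin{assum}\label{as1}
The process $\{x_t\}$ is the nonanticipative strictly stationary solution of
\eqref{garch}, $E\eta_t^2=1$, and $\theta_0$ is an interior point of $\Theta$. At
$\theta_0$, the polynomials $\sum_{i=1}^q\alpha_ix^i$ and
$1-\sum_{j=1}^p\beta_jx^j$ are coprime.
\end{assum}

\begin{assum}\label{as2}
In a neighborhood of $b$, the law of $\varepsilon_t$ has a density $f$ satisfying
$f_0=f(b)>0$ and $|f(x)-f_0|\le C|x-b|$.
\end{assum}

Assumption \ref{as1} omits the fourth moment required by ZZLX. Assumption \ref{as2}
is the local form of their bounded-derivative condition, and it makes $\eta_t^2$
nondegenerate. It holds for normal and Student innovations at every $\tau\ne1/2$.

Define
\[
Z_t=\frac{z_t(\theta_0)}{h_t},\qquad
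D_t=\frac1{h_t}\frac{\partial h_t(\theta_0)}{\partial\theta},\qquad
G_t=D_t-Z_t=\frac1{h_t}\sum_{j=1}^p\beta_{0j}
\frac{\partial h_{t-j}(\theta_0)}{\partial\theta},
\]
and let $\Omega=E(Z_tZ_t')$, $\Gamma=E(Z_tG_t')$ and $J=E(D_tD_t')$. The matrices
$\Omega$ and $J$ are positive definite. The influence functions of the two steps,
as found by ZZLX, are
\[
V_t=(\eta_t^2-1)J^{-1}D_t,\qquad
U_t=\Omega^{-1}\{f_0^{-1}\psi_\tau(\varepsilon_t-b)Z_t-b\Gamma V_t\}.
\]
Let $(U_i^\circ,V_i^\circ)$ be i.i.d.\ copies of $(U_1,V_1)$, independent of
$\{\eta_t\}$, and put
\[
\wh w=\binom{\wh u}{\wh v}
=\sqrt n\binom{\wh\theta_{\tau n}-\theta_{\tau0}}{\wt\theta_n-\theta_0},\qquad
w^\circ=\binom{u^\circ}{v^\circ}
=\frac1{\sqrt n}\sum_{i=1}^n\binom{U_i^\circ}{V_i^\circ}.
\]

\begin{thm}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $E|\eta_t|^{2r}<\infty$ for
some $r\in(4/3,2]$. Then, for all $n\ge3$,
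\[
\D(\wh w,w^\circ)\le C(\log n)^C\delta_n,\qquad\text{where }\ \delta_n=n^{1-3r/4}.
\]
In particular, the bound is $C(\log n)^Cn^{-1/2}$ if $E\eta_t^4<\infty$.
\end{thm}

The same bound holds for $\D(\wh u,u^\circ)$. It covers half-spaces, rectangles and
ellipsoids. The theorem requires no regularity of the tails of $\eta_t$ and imposes
no moment condition on $x_t$. It carries over to the relative error of the
conditional quantile forecast.

\begin{cor}\label{forecast}
Under the conditions of Theorem \ref{main}, suppose that $b\ne0$, and let
$g=(Z_{n+1}'/(2b),\,G_{n+1}'/2)'$. Then
\[
\sup_{x\in\mathbb R}\big|P\{\sqrt n(\wh Q_{n+1}/Q_{n+1}-1)\le x\}
-P(g'w^\circ\le x)\big|\le C(\log n)^C\delta_n .
\]
\end{cor}

\section{Accuracy of the Normal Approximation}

When $E\eta_t^4<\infty$, the asymptotic covariance matrix in Theorem 1 of ZZLX is
$\Sigma_1=\var(U_t)$. Denote the error of their approximation by
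$\D_n=\D(\wh u,N(0,\Sigma_1))$, and let
\[
\lambda_n=E\{\eta_t^4\min(1,\eta_t^2/\sqrt n)\},\qquad
\underline\lambda_n=E\{\eta_t^4\min(1,\eta_t^4/n)\}.
\]
Quantities of this kind govern the central limit theorem for independent sums; see
Hall (1982). Theorem \ref{main} transfers their role to the hybrid estimator.

\begin{thm}\label{normal}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $E\eta_t^4<\infty$. Then
\[
\D_n\le C\lambda_n+C(\log n)^Cn^{-1/2}.
\]
If moreover $p\ge1$ and $b\ne0$, then
\[
\D_n\ge c\underline\lambda_n-C(\log n)^Cn^{-1/2}.
\]
\end{thm}

Since $\lambda_n\to0$ by dominated convergence, the upper bound contains Theorem 1
of ZZLX. It is $n^{-1/2}$ up to logarithms when $E\eta_t^6<\infty$. Between four and
six moments the logarithmic term is of lower order in the following cases, which
gives an analogue of Ibragimov's (1966) criterion for sums.

\begin{cor}\label{exact}
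Under the conditions of Theorem \ref{normal}, let $p\ge1$, $b\ne0$ and $0<\nu<1$.
Then $\D_n=O(n^{-\nu/2})$ if and only if $P(|\eta_t|>x)=O(x^{-4-2\nu})$. If this
tail probability has exact order $x^{-4-2\nu}$, then $\D_n$ has exact order
$n^{-\nu/2}$.
\end{cor}

For the $t_5$ innovations used in the simulations of ZZLX, $\D_n$ thus has exact
order $n^{-1/4}$. If $P(\eta_t^2>x)\sim c(x\log x)^{-2}$, Theorem \ref{normal} shows
that it has exact order $1/\log n$. In both cases the approximation in Theorem
\ref{main} has nearly root-$n$ accuracy.

\section{Innovations with an Infinite Fourth Moment}

The first step enters $U_t$ through the term $(\eta_t^2-1)B_t$, where
$B_t=-b\Omega^{-1}\Gamma J^{-1}D_t$. This term decides whether a fourth moment is
needed.

\begin{thm}\label{heavy}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\eta_t$ have a finite moment
of some order greater than $8/3$.
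\begin{itemize}
\item[(i)] If $p=0$ or $b=0$, then
$\wh u\rightarrow_dN(0,\tau(1-\tau)f_0^{-2}\Omega^{-1})$.
\item[(ii)] If $p\ge1$ and $b\ne0$, then $\wh u=O_p(1)$ if and only if
$E\eta_t^4<\infty$.
\item[(iii)] Let $p\ge1$ and $b\ne0$. Suppose that $P(\eta_t^2>x)$ is regularly
varying with index $-\mu$, where $4/3<\mu<2$, and let $nP(\eta_t^2>c_n)\to1$. Then
$nc_n^{-1}(\wh\theta_{\tau n}-\theta_{\tau0})$ converges in distribution to the
$\mu$-stable law with characteristic function
\[
\xi\mapsto\exp\Big\{E\int_0^\infty
\big(e^{ix\xi'B_t}-1-ix\xi'B_t\big)\mu x^{-\mu-1}\,dx\Big\}.
\]
\end{itemize}
\end{thm}

Part (iii) is the counterpart of the QMLE limits of Hall and Yao (2003) and Mikosch
and Straumann (2006). For $t_3$ innovations it gives the rate $n^{1/3}$.

\section{Conclusion and Discussion}

The distribution of the hybrid estimator is close to that of an i.i.d.\ sum, despite
the nonsmooth loss, the serial dependence and the estimated regressors. This single
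approximation recovers the known normal limit, measures its error, and describes
the estimator when that limit fails.

Some questions remain. We have not shown that the logarithmic factor is needed, or
that the exponent of $\delta_n$ is optimal. The threshold $8/3$ arises in the proof
because the QMLE must converge faster than $n^{-1/4}$. Finally, the approximating
law depends on unknown quantities, and the accuracy of its bootstrap or plug-in
versions is not studied here.

\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\section*{Appendix: Technical Details}

We prove six lemmas, then the theorems, and then the corollaries. The conditions of
Theorem \ref{main} are in force. We may take $n$ large, since the remaining $n$ are
covered by enlarging $C$. Note that $n^{-1/2}\le\delta_n\le1$. Put
\[
e_t=\eta_t^2=|\varepsilon_t|,\quad m=\lceil\log^2n\rceil,\quad
I=\{m+1,\dots,n-m\},\quad\br x=1+\|x\|,
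\]
and let $\F_t=\sigma(\varepsilon_j:j\le t)$. The letter $L$ denotes a quantity of the
form $Cm^C$, and $\rho$ a constant in $(0,1)$; both may change between occurrences.
We write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$ for every $k$. A
statement holds \emph{typically} if it fails with probability $O(n^{-\infty})$. All
bounds are uniform in the indices, points and sets involved.

We use three standard inequalities.
\begin{itemize}
\item[(I1)] A martingale with increments bounded by a constant $a_1$, and total
conditional variance bounded by a constant $a_2^2$, is typically at most
$Cm(a_1+a_2)$ in norm (Freedman, 1975).
\item[(I2)] A sum of $N\ge m$ centered $m$-dependent variables bounded by $a$ is
sub-Gaussian with variance proxy $CNma^2$. This is Hoeffding's inequality, applied
to each residue class modulo $m+1$.
\item[(I3)] Martingale differences satisfy $E\|\sum X_t\|^r\le C\sum E\|X_t\|^r$
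(von Bahr and Esseen, 1965).
\end{itemize}
Suppose that the summands depend on a parameter, and that their Lipschitz constants
and the diameter of the parameter set are at most $n^C$. The typical bounds from
(I1) and (I2) then hold simultaneously for all parameter values, up to an added
$n^{-1}$, by a union bound over a grid of polynomial size.

We also use two facts from Bougerol and Picard (1992), Berkes, Horv\'ath and
Kokoszka (2003), and the proofs of Theorems 2.1 and 2.2 of Francq and Zako\"ian
(2004). Neither requires a fourth moment.
\begin{itemize}
\item[(F1)] The vector $\mathbf x_t=(x_t^2,\dots,x_{t-q+1}^2,h_t,\dots,h_{t-p+1})'$
satisfies $\mathbf x_t=\mathbf A_t\mathbf x_{t-1}+\mathbf b_t$, with $\mathbf A_t$
and $\mathbf b_t$ functions of $e_t$. For some $\iota\in(0,1)$,
$E\|\mathbf x_t\|^\iota<\infty$ and
$E\|\mathbf A_k\cdots\mathbf A_1\|^\iota\le C\rho^k$.
\item[(F2)] If $h_t(\theta)=h_t$ a.s., then $\theta=\theta_0$. All moments of $D_t$
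are finite, and $J$ is positive definite.
\end{itemize}
By \eqref{filter}, $\partial h_t(\theta_0)/\partial\theta$ is a linear combination
of the $z_{t-k}(\theta_0)$, $k\ge0$. Thus $a'Z_t=0$ a.s.\ implies $a'D_t=0$ a.s., so
$\Omega$ is positive definite too. The vector $Z_t$ is bounded, since it is
nonnegative and $\theta_0'Z_t=1$.

For each $t$, run \eqref{garch} with the innovations $\eta_{t-m},\dots,\eta_{t-1}$,
setting all returns and variances before time $t-m$ to zero. Call the resulting
returns $\bar x_j$. Apply \eqref{filter} to them, again with zeros before time
$t-m$, to obtain $\bar z_t(\theta)$ and $\bar h_t(\theta)$. These are stationary in
$t$ and depend only on $\varepsilon_{t-m},\dots,\varepsilon_{t-1}$. Moreover,
$\underline\theta\le\bar h_t(\theta)$ and $\bar h_t(\theta_0)\le h_t$. Define
$\bar Z_t$, $\bar D_t$ and $\bar G_t=\bar D_t-\bar Z_t$ from them as in Section 2,
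and let $\dot Z_t$ be the derivative of $\bar z_t(\theta)/\bar h_t(\theta)$ at
$\theta_0$.

\begin{lemma}\label{memory}
(i) For $\theta\in\Theta$, we have
$\|\partial^k\bar z_t(\theta)\|\le Cm^k\bar h_t(\theta)$ for $0\le k\le3$, and
$\|\partial^k\log\bar h_t(\theta)\|\le Cm^k$ for $1\le k\le3$. The same bounds hold
for $\wt z_t(\theta)$ and $\wt h_t(\theta)$ when $1\le t\le m$.

(ii) Typically, for all $\theta\in\Theta$, $m<t\le n+1$ and $k=0,1$,
\[
\|\partial^k\{z_t(\theta)-\bar z_t(\theta)\}\|
+\|\partial^k\{\wt z_t(\theta)-\bar z_t(\theta)\}\|\le e^{-cm}.
\]
Also, $E\|Z_t-\bar Z_t\|^2+E\|D_t-\bar D_t\|^2=O(n^{-\infty})$.

(iii) There are constants $\underline s_n>0$ with
$E\min(n,h_1/\underline s_n)=m^3$ such that, typically,
$h_t/\wt h_t(\theta_0)\le C(1+h_1/\underline s_n)$ for $1\le t\le n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{memory}]
(i) The coordinates of $\bar z_t(\theta)$, and $\bar h_t(\theta)$ itself, are
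polynomials in $\theta$ of degree at most $m+1$ with nonnegative coefficients. A
partial derivative multiplies a monomial by at most $(m+1)/\underline\theta$, and
each coordinate is at most $\bar h_t(\theta)/\underline\theta$. This gives both
bounds. The same argument applies to $\wt z_t(\theta)$ for $t\le m$.

(ii) The powers of the companion matrix of $(\beta_1,\dots,\beta_p)$, and their
derivatives, decay geometrically and uniformly on $\Theta$. Since \eqref{filter} is
linear in its inputs,
\begin{align*}
\sup_\theta\|\partial^k\{z_t(\theta)-\bar z_t(\theta)\}\|
&\le C\rho^m+C\sum_{j\ge1}\rho^j|x_{t-j}^2-\bar x_{t-j}^2|,\\
\sup_\theta\|\partial^k\{z_t(\theta)-\wt z_t(\theta)\}\|
&\le C\rho^t\Big(1+s_n+\sum_{j\ge0}\rho^jx_{-j}^2\Big).
\end{align*}
By (F1), $E|x_{t-j}^2-\bar x_{t-j}^2|^\iota\le C\rho^{\max(m-j,0)}$ and
$Es_n^\iota\le Cn$. Markov's inequality gives the first claim. On that event
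$\|Z_t-\bar Z_t\|+\|D_t-\bar D_t\|\le Le^{-cm}$. On its complement we use (i), (F2)
and the Cauchy--Schwarz inequality.

(iii) The constant $\underline s_n$ exists by continuity, and it is at least
$\underline\theta/m^3$. Let
$X_t=\min(1,e_t)\min\{1,\bar h_t(\theta_0)/(n\underline s_n)\}$. By (ii),
$EX_t\ge cm^3/n$. The $X_t$ with $t\le n$ a positive multiple of $m+1$ are
independent, lie in $[0,1]$, and have total mean at least $cm^2$. By Chernoff's bound
their sum is typically at least one. As $x_t^2\ge n\underline s_nX_t$, typically
$s_n\ge\underline s_n$. Now $h_t$ and $\wt h_t(\theta_0)$ are the same affine
function, with nonnegative coefficients, of their presample values. The true
presample values are at most $h_1/\underline\theta$. Hence
$h_t/\wt h_t(\theta_0)\le\max\{1,h_1/(\underline\theta s_n)\}$.
\end{proof}

Let $I_1=\{t\in I:t\le n/2\}$ and $I_2=I\setminus I_1$. Let $N_t$ list the entries of
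$\bar D_t$ and of $\bar D_t\bar D_t'-\partial^2\log\bar h_t(\theta_0)$. Define
\[
\Lambda_0=\Big(1+\frac{h_1}{\underline s_n}\Big)\sum_{1\le t\le n,\ t\notin I}(1+e_t),
\qquad
\Lambda_j=1+\frac1n\Big\|\sum_{t\in I_j}(e_t-1)N_t\Big\|^2\quad(j=1,2),
\]
and $\Lambda=\max(\Lambda_0,\Lambda_1,\Lambda_2)$. Then
\begin{equation}\label{Lambda}
E\min(1,\Lambda_j/\sqrt n)\le L\delta_n,\qquad j=0,1,2.
\end{equation}
For $j=0$, Jensen's inequality conditional on $h_1$ gives the bound
$4m(1+m^3)/\sqrt n$. For $j=1,2$, use $\min(1,x^2)\le|x|^r$ and (I3).

\begin{lemma}\label{qmle}
Let $\bar v=n^{-1/2}\sum_{t\in I}(e_t-1)J^{-1}\bar D_t$. Outside an event of
probability at most $L\delta_n$, we have $\|\wh v-\bar v\|\le L\Lambda/\sqrt n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{qmle}]
By Markov's inequality and \eqref{Lambda}, we may assume that
$\max_{1\le t\le n}e_t\le n^{3/4}$ and $\Lambda\le\sqrt n$. We also assume the
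typical events used below.

We first obtain a crude rate. Let $R_t=\bar h_t(\theta_0)/\bar h_t(\theta)$ and
$R_t^-=\min(R_t,m^2)$. For $t\in I$, Lemma \ref{memory}(ii) gives
\[
\wt\ell_t(\theta)-\wt\ell_t(\theta_0)
\ge(e_t-1)(R_t^--1)+(R_t^--1-\log R_t)-n^{-1}.
\]
Since $|\log R_t|\le Cm$, the second term is at least $c\min(1,\log^2R_t)$. For
$t\notin I$, the left side is at least $-x_t^2/\wt h_t(\theta_0)-Cm$, so these terms
sum to at least $-L\Lambda_0$.

Because $r>4/3$, the variable $e_t\one(e_t\le n^{3/4})$ has mean $1+O(n^{-1/4})$ and
second moment $O(n^{1/2})$. By (I1),
\[
\sup_\theta\Big|\sum_{t\in I}(e_t-1)(R_t^--1)\Big|\le Ln^{3/4},
\qquad\sum_{t\in I}e_t\le2n .
\]
By (I2) and Lemma \ref{memory}(ii), uniformly in $\theta$,
\[
\sum_{t\in I}\min(1,\log^2R_t)
=nE\min[1,\log^2\{h_t(\theta)/h_t\}]+O(L\sqrt n).
\]
The expectation is at least $c\|\theta-\theta_0\|^2$. Otherwise, compactness and
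Fatou's lemma would give either $\theta\ne\theta_0$ with $h_t(\theta)=h_t$ a.s., or a
unit vector $a$ with $a'Ja=0$. Both contradict (F2). It follows that
$\|\wt\theta_n-\theta_0\|\le Ln^{-1/8}$.

Thus $\wt\theta_n$ is interior and the score vanishes there. Between $\theta_0$ and
$\wt\theta_n$, the functions $\bar h_t(\cdot)$ and $\wt h_t(\cdot)$ change by a
factor of at most two. The terms $t\notin I$ therefore contribute $O(L\Lambda_0)$ to
the score. For $t\in I$, we can replace $\wt\ell_t$ by
$\bar\ell_t(\theta)=e_tR_t+\log\bar h_t(\theta)$ with total error $O(1)$. Now
\begin{align*}
\partial\bar\ell_t(\theta_0)&=-(e_t-1)\bar D_t,\\
\partial^2\bar\ell_t(\theta_0)&=\bar D_t\bar D_t'
+(e_t-1)\{\bar D_t\bar D_t'-\partial^2\log\bar h_t(\theta_0)\},
\end{align*}
and the third derivatives are $O(L(1+e_t))$ on the segment. By (I2),
$\sum_{t\in I}\bar D_t\bar D_t'=nJ+O(L\sqrt n)$. Taylor's formula yields
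\[
\|\wh v-\bar v\|\le Ln^{-1/2}(\Lambda+\Lambda^{1/2}\|\wh v\|+\|\wh v\|^2).
\]
Here $Ln^{-1/2}(\Lambda^{1/2}+\|\wh v\|)\to0$ and $\|\bar v\|\le C\Lambda^{1/2}$.
Hence $\|\wh v\|\le C\Lambda^{1/2}$, and substitution proves the lemma.
\end{proof}

We next introduce a smooth estimating equation for both steps. Let $\Psi$ be a
distribution function with a continuous density $\dot\Psi$ supported in $[-1,1]$.
For $w=(u',v')'\in\mathbb R^{2d}$, put
\[
a_t(w)=\frac{\bar Z_t'u+b\bar G_t'v}{\sqrt n},\qquad
\Psi_t(w)=\Psi(n\{b+a_t(w)-\varepsilon_t\}),
\]
and $\gamma_t(w)=n\dot\Psi(n\{b+a_t(w)-\varepsilon_t\})$. Define
\[
M=\begin{pmatrix}f_0\Omega&f_0b\Gamma\\0&\mathrm{Id}\end{pmatrix},\quad
Y_t=\binom{\psi_\tau(\varepsilon_t-b)Z_t}{V_t},\quad
Y_t(w)=\binom{\{\tau-\Psi_t(w)\}\bar Z_t}{(e_t-1)J^{-1}\bar D_t}.
\]
Since $Y_t=M(U_t',V_t')'$, the vector $W^\circ=Mw^\circ$ is the normalized sum of $n$
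i.i.d.\ copies of $Y_t$. Let $\bar Y_t$ be $Y_t$ with $\bar Z_t,\bar D_t$ in place of
$Z_t,D_t$. From now on, $H$ denotes a nonrandom subset of $I$ with
$|I\setminus H|\le Cm$. Set
\[
W_H=\frac1{\sqrt n}\sum_{t\in H}\bar Y_t,\qquad
\Phi_H(w)=\binom0v-\frac1{\sqrt n}\sum_{t\in H}Y_t(w),\qquad
\Phi=\Phi_I .
\]
The lower block of $\Phi(w)$ is $v-\bar v$. Its upper block is
$S(w)=n^{-1/2}\sum_{t\in I}\{\Psi_t(w)-\tau\}\bar Z_t$. Let $\varrho_t(w)$ be
$n^{-1/2}\{\bar Y_t-Y_t(w)\}$ minus its conditional mean given $\F_{t-1}$.

Let $\B=\{w:\|w\|<n^{1/4}\}$. For $w\in2\B$, we have
$|a_t(w)|\le Cm\|w\|/\sqrt n=o(1)$, and Assumption \ref{as2} gives
\begin{equation}\label{means}
\begin{split}
E\{\Psi_t(w)\mid\F_{t-1}\}&=\tau+f_0a_t(w)+O(L\br w^2/n),\\
E\{\gamma_t(w)\mid\F_{t-1}\}&=f_0+O(L\br w/\sqrt n).
\end{split}
\end{equation}

\begin{lemma}\label{process}
Typically, the following hold for all $w,w_1\in2\B$ and $1\le x\le n^{3/4}$:
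\begin{gather}
\Phi_H(w)=Mw-W_H+\sum_{t\in H}\varrho_t(w)+O(L\br w^2/\sqrt n),\label{expansion}\\
\Big\|\sum_{t\in H}\varrho_t(w)\Big\|^2\le L\br w/\sqrt n,\label{size}\\
\Big\|\sum_{t\in H}\{\varrho_t(w)-\varrho_t(w_1)\}\Big\|
\le L(n^{-1/4}\|w-w_1\|^{1/2}+n^{-1/2}),\label{increment}\\
\#\{t\in I:|\varepsilon_t-b-a_t(w)|\le x/n\}\le Lx,\label{count}\\
\Big\|\sum_{t\in I}\{\Psi_t(w)-\tau\}\dot Z_t\Big\|\le L\sqrt n\br w.\label{weights}
\end{gather}
In particular, $\|\Phi_H(w)-Mw+W_H\|\le L$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{process}]
By (I2) and Lemma \ref{memory}(ii), the matrices
$n^{-1}\sum_{t\in H}\bar Z_t\bar Z_t'$ and $n^{-1}\sum_{t\in H}\bar Z_t\bar G_t'$ are
typically within $L/\sqrt n$ of $\Omega$ and $\Gamma$. Together with \eqref{means},
this gives \eqref{expansion}.

The martingale in \eqref{increment} has increments $O(n^{-1/2})$. The difference
$\Psi_t(w)-\Psi_t(w_1)$ vanishes unless $\varepsilon_t$ lies in a predictable
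interval near $b$ of length $|a_t(w)-a_t(w_1)|+2/n$. The total conditional variance
is therefore at most $L(\|w-w_1\|/\sqrt n+1/n)$, and (I1) applies. In \eqref{size}
the variance is at most $L\br w/\sqrt n$ for the same reason. The summands in
\eqref{weights} are $O(m)$ and have conditional means $O(L\br w/\sqrt n)$, so (I1)
applies again. All these summands have Lipschitz constants at most $n^C$.

Each event in \eqref{count} has conditional probability at most $Cx/n$. Apply (I1)
for integer $x\le2n^{3/4}$ and $w$ in a grid of mesh $n^{-1}$. Rounding $w$ to the
grid enlarges the required $x$ by at most one.
\end{proof}

Put $\sigma=m^9/\sqrt n$. The next lemma shows that every approximate root of $\Phi$
is close to the estimator.

\begin{lemma}\label{root}
There is $L_*=Cm^C$ with the following property. Let
\[
\Delta(w)=L_*\max(\Lambda,\br w^2)/\sqrt n .
\]
Outside an event of probability at most $L\delta_n$, every $w^*\in\B$ with
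$\|\Phi(w^*)\|\le m^2\sigma$ and $\Delta(w^*)\le1$ satisfies
$\|\wh w-w^*\|\le\Delta(w^*)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{root}]
Work on the events of Lemmas \ref{memory}--\ref{process}. Write
$w^*=(u^{*\prime},v^{*\prime})'$, $\Delta=\Delta(w^*)$ and $\epsilon=\Delta/L_*$, so
that $\epsilon\ge n^{-1/2}$. In this proof $L$ does not depend on $L_*$. By Lemma
\ref{qmle}, $\|\wh v-v^*\|\le L\epsilon$, which is at most $\Delta/2$ if $L_*$ is
large.

Take $u$ with $\|u-u^*\|\le\Delta/2$ and put $w=(u',\wh v')'$. Then $w\in2\B$ and
$\br w\le2\br{w^*}$. Taylor's formula and Lemma \ref{memory} give, for $m<t\le n+1$,
\begin{equation}\label{threshold}
\begin{split}
(\theta_{\tau0}+u/\sqrt n)'\wt z_t/h_t&=b+a_t(w)+O(L\br w^2/n),\\
\wt z_t/\wt h_t&=\bar Z_t+\dot Z_t\wh v/\sqrt n+O(L\br w^2/n).
\end{split}
\end{equation}
The objective of Step E2 at $\vartheta=\theta_{\tau0}+u/\sqrt n$ is convex in $u$,
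with subgradient
\[
\wt S(u)=\frac1{\sqrt n}\sum_{t=1}^n\frac{\wt z_t}{\wt h_t}
\big[\one\{y_t<(\theta_{\tau0}+u/\sqrt n)'\wt z_t\}-\tau\big].
\]
The vectors $\wt z_t/\wt h_t$ are bounded, so the terms $t\notin I$ contribute
$O(m/\sqrt n)$. By \eqref{threshold} and \eqref{count}, the indicator differs from
$\Psi_t(w)$ for at most $L\br w^2$ indices in $I$. The second line of
\eqref{threshold} and \eqref{weights} then give $\wt S(u)=S(w)+O(L\epsilon)$.

Now $S(w^*)=O(L\epsilon)$. Comparing $w$ with $w^*$ in \eqref{expansion} and
\eqref{increment}, we get
\[
\wt S(u)=f_0\Omega(u-u^*)+O(L\epsilon+Ln^{-1/4}\Delta^{1/2})
=f_0\Omega(u-u^*)+O(L\Delta/\sqrt{L_*}).
\]
For large $L_*$, this makes $(u-u^*)'\wt S(u)$ positive whenever
$\|u-u^*\|=\Delta/2$. By convexity, no minimizer lies outside that sphere.
\end{proof}

Let $\zeta\in\mathbb R^{2d}$ be independent of everything else. Its coordinates are
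independent, with density proportional to
$\prod_{j\ge1}\{\sin(x/j^2)/(x/j^2)\}^2$; this construction goes back to Ingham
(1934). The product is at most $Ce^{-c\sqrt{|x|}}$, because each factor with
$j^2\le|x|/2$ is at most $1/4$. Thus $\|\zeta\|\le m^2$ typically. The product is
also the Fourier transform of a convolution of triangular laws on $[-2/j^2,2/j^2]$.
Hence the characteristic function of $\zeta$ is smooth and has compact support.

Let $\kappa$ be the density of $\sigma\zeta$. Fix a smooth, even, compactly supported
function $\phi$ that equals one on the unit ball. Let $K$ be the function with
Fourier transform $\wh K(\xi)=\wh\kappa(\xi)\phi(\xi/m)$. Each derivative of $\wh K$
is bounded uniformly in $n$, and its support has radius $Cm$. Therefore
\begin{equation}\label{envelope}
\|\partial^kK(x)\|\le L\Upsilon(x)\quad(0\le k\le3),\qquad
\text{where }\Upsilon(x)=\br x^{-2d-3}.
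\end{equation}
If $\|y\|\le L$, then $\Upsilon(x+y)\le L\Upsilon(x)$. By Lemma \ref{process},
typically
\begin{equation}\label{shift}
\Upsilon(\Phi_H(w))\le L\Upsilon(Mw-W_H),\qquad w\in\B .
\end{equation}
By (I3), $E\|W_H\|^r\le Ln^{1-r/2}$. Using $\br w\le C\br{W_H}\br{Mw-W_H}$, we obtain
\begin{equation}\label{integral}
\int_\B\frac{\br w^2}{\sqrt n}E\Upsilon(Mw-W_H)\,dw
\le CE\min\Big(1,\frac{\br{W_H}^2}{\sqrt n}\Big)\le L\delta_n .
\end{equation}
The same holds for $W^\circ$. For $j\notin H$, the bound also holds with a factor
$1+e_j$ inside the expectations, because $W_H$ remains a martingale sum conditional
on $\varepsilon_j$.

\begin{lemma}\label{smooth}
Let $w\in\B$. Let $\omega$, with $|\omega|\le n^C$, be a function of the innovations
outside some run of at least $cn$ consecutive indices of $I$. Then
\[
E\{\omega\kappa(\Phi(w))\}=E\{\omega K(\Phi(w))\}+O(n^{-\infty}).
\]
Moreover, $E\kappa(x-W^\circ)=EK(x-W^\circ)+O(n^{-\infty})$ uniformly in $x$.
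\end{lemma}

\begin{proof}[Proof of Lemma \ref{smooth}]
The function $\wh\kappa-\wh K$ is bounded and vanishes unless
$m\le\|\xi\|\le C/\sigma$. Put $s=\xi/\sqrt n$. By Fourier inversion, it suffices to
show that
\begin{equation}\label{decay}
\Big|E\Big[\omega\exp\Big\{is'\sum_{t\in I}Y_t(w)\Big\}\Big]\Big|
+|Ee^{is'Y_1}|^n=O(n^{-\infty}),\qquad
\frac m{\sqrt n}\le\|s\|\le\frac C{m^9}.
\end{equation}

Suppose that $a'Y_t=0$ a.s., where $a=(a_1',a_2')'$. Just below $b$, the variable
$\varepsilon_t$ has positive density, $\psi_\tau(\varepsilon_t-b)=\tau-1$, and $e_t$
is not constant. Conditioning on $\F_{t-1}$ gives $a_1'Z_t=a_2'J^{-1}D_t=0$ a.s., so
$a=0$. Consequently $E\{Y_tY_t'\one(\|Y_t\|\le C)\}$ is positive definite for some
$C$. As $EY_t=0$, the same is true for the symmetrization of $Y_t$. Hence
$|Ee^{is'Y_1}|\le1-c\|s\|^2$, which handles the second term in \eqref{decay}. Since
$E\|Y_t(w)-Y_t\|\to0$ uniformly on $\B$, we also have, for some $c_0>0$,
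\[
E\{1-\cos s'Y_t(w)\}\ge c_0\|s\|^2 .
\]

Let $N=\lceil2/(c_0\|s\|^2)\rceil$ and $\chi_t=E(e^{is'Y_t(w)}\mid\F_{t-1})-1$. The
$\chi_t$ are stationary and $m$-dependent. From $|e^{ix}-1-ix|\le2|x|^r$ and
\eqref{means},
\[
|\chi_t|\le\bar\chi=Cm^2(\|s\|^r+\|s\|n^{-1/4}),\qquad
\sqrt{Nm}\,\bar\chi\le Cm^{5/2}(\|s\|^{1/3}+n^{-1/4})\to0 .
\]
Thus $\prod_{t=1}^N(1+\chi_t)=\exp(NE\chi_1+X)$, where
$X=\sum_{t=1}^N(\chi_t-E\chi_t)+O(N\bar\chi^2)$. By (I2), $Ee^{|X|}\to1$. Successive
conditioning gives $E\prod_{t=1}^N\{e^{is'Y_t(w)}/(1+\chi_t)\}=1$. Therefore
\begin{equation}\label{block}
\Big|E\exp\Big\{is'\sum_{t=1}^NY_t(w)\Big\}\Big|
\le|e^{NE\chi_1}|+E|1-e^{-X}|\le e^{-2}+o(1)\le\frac14 .
\end{equation}

The run contains $k\ge cm^2$ consecutive blocks of length $N+2m$. Fix all innovations
outside these blocks, which fixes $\omega$. For $0\le j\le k$, let $g_j$ be the
conditional expectation of $\exp\{is'\sum Y_t(w)\}$ given the first $j$ blocks. Here
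the sum runs over the $t\in I$ after block $j$, and from the start of block 1 when
$j=0$. For $j\ge1$, the function $g_j$ depends only on the last $m$ innovations of
block $j$.

The middle $N$ summands of block $j$ are independent of those $m$ innovations and of
the earlier blocks. The other $2m$ terms $s'Y_t(w)$ of the block have total
conditional absolute mean at most $C\|s\|m^2\le1/4$. By \eqref{block},
$\sup|g_{j-1}|\le\frac12\sup|g_j|$. Since $|g_k|=1$, we get $|g_0|\le2^{-k}$, which
proves \eqref{decay}.
\end{proof}

\begin{lemma}\label{compare}
We have $\int_\B|EK(\Phi_H(w))-EK(Mw-W^\circ)|\,dw\le L\delta_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{compare}]
By \eqref{expansion}, \eqref{size} and \eqref{envelope}, typically
\begin{align*}
K(\Phi_H(w))={}&K(Mw-W_H)+\sum_{t\in H}\varrho_t(w)'\nabla K(Mw-W_H)\\
&+O(L\br w^2/\sqrt n)\,\Upsilon(Mw-W_H).
\end{align*}
The left side and the first two terms are always at most $n^C$, so the exceptional
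event contributes $O(n^{-\infty})$. The last term contributes $O(L\delta_n)$ by
\eqref{integral}.

Consider the $t$th term of the sum, and let $H_t=H\setminus[t-m,t+m]$. The vector
$W_{H_t}$ does not depend on $\varepsilon_{t-m},\dots,\varepsilon_t$, and
$E\varrho_t(w)=0$. The expectation of this term therefore equals
\[
E\big[\varrho_t(w)'\{\nabla K(Mw-W_H)-\nabla K(Mw-W_{H_t})\}\big].
\]
We have $\|\varrho_t(w)\|\le\bar\varrho_t(\br w)$, where
\[
\bar\varrho_t(x)=Cn^{-1/2}\{\one(|\varepsilon_t-b|\le Cmx/\sqrt n)+mx/\sqrt n\}.
\]
This depends on $\varepsilon_t$ alone, and $E\{(1+e_t)\bar\varrho_t(x)\}\le Lx/n$ for
$x\le2n^{1/4}$.

On the event that $e_j\le\sqrt n$ for all $|j-t|\le m$, we have
$\|W_H-W_{H_t}\|\le L$. The difference of gradients is then at most
$Ln^{-1/2}\sum_{|j-t|\le m}(1+e_j)\Upsilon(Mw-W_{H_t})$. Integrating out
$\varepsilon_t$, this event contributes at most
\[
Ln^{-3/2}\br w\sum_{|j-t|\le m}E\{(1+e_j)\Upsilon(Mw-W_{H_t})\}.
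\]
Its integral over $\B$ is at most $L\delta_n/n$, by the remark after
\eqref{integral}. On the complementary event, bound $\|\varrho_t(w)\|$ by
$\bar\varrho_t(2n^{1/4})$ and integrate the gradients over $w$ first. The result is
at most $Ln^{-3/4}P(e_1>\sqrt n)\le Ln^{-3/4-r/2}\le L\delta_n/n$. Summing over $t$,
\[
\int_\B|EK(\Phi_H(w))-EK(Mw-W_H)|\,dw\le L\delta_n .
\]

It remains to replace $W_H$ by $W^\circ$. By duality, it suffices to prove
$|Eg(W_H)-Eg(W^\circ)|\le L\delta_n$ for $g(y)=\int\varphi(x)K(x-y)\,dx$ with
$|\varphi|\le1$. The first three derivatives of $g$ are bounded by $L$. Put
$P_t=n^{-1/2}\sum_{j=1}^t\bar Y_j$, with $P_t=0$ for $t\le0$, and let $\bar Y_j^\circ$
be i.i.d.\ copies of $\bar Y_1$, independent of the innovations. At a cost of
$L/\sqrt n$, we can replace $W_H$ by $P_n$ and $W^\circ$ by
$n^{-1/2}\sum_{j=1}^n\bar Y_j^\circ$.

We now use Lindeberg's replacement argument. Let
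\[
g_t(x)=Eg\Big(x+n^{-1/2}\sum_{j=t+1}^n\bar Y_j^\circ\Big),\qquad
\mathcal R_t(x,y)=g_t(x+y)-g_t(x)-y'\nabla g_t(x).
\]
As $\bar Y_t$ is a martingale difference, the quantity to be bounded is
\[
\sum_{t=1}^nE\{\mathcal R_t(P_{t-1},\bar Y_t/\sqrt n)
-\mathcal R_t(P_{t-1},\bar Y_t^\circ/\sqrt n)\}.
\]
Each term vanishes, by independence, if $P_{t-1}$ is replaced by $P_{t-m-1}$. Also,
\[
\|\nabla_x\mathcal R_t(x,y)\|\le L\min(\|y\|,\|y\|^2)\le L\|y\|^r,
\]
while $E(\|\bar Y_t\|^r\mid\F_{t-1})\le L$ and
$E\|P_{t-1}-P_{t-m-1}\|\le L/\sqrt n$. The sum is thus at most $Ln^{(1-r)/2}$ in
absolute value. This is at most $L\delta_n$ because $r\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Step 1: a random root.} The map $\Phi$ is continuously differentiable, and
$\partial S(w)/\partial u'=n^{-1}\sum_{t\in I}\gamma_t(w)\bar Z_t\bar Z_t'$ is
nonnegative definite. By the Cauchy--Binet formula, the Jacobian determinant of
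$\Phi$ is
\[
\mathcal J(w)=n^{-d}\sum_{\mathbf t}\omega_{\mathbf t}(w),\qquad
\omega_{\mathbf t}(w)=\det(\bar Z_{t_1},\dots,\bar Z_{t_d})^2
\prod_{i=1}^d\gamma_{t_i}(w),
\]
where $\mathbf t$ runs over $t_1<\dots<t_d$ in $I$. We have
$0\le\omega_{\mathbf t}\le Cn^d$, and typically $\mathcal J\le L$ on $\B$ by
\eqref{count}.

The map $\Phi$ is injective on the open set $O=\{w\in\B:\mathcal J(w)>0\}$. Indeed,
two points with the same image have the same $v$. For fixed $v$, the map $S$ is
monotone in $u$, and its derivative is positive definite at these points, so they
also have the same $u$. Let $w^*$ be the solution in $O$ of $\Phi(w)=\sigma\zeta$, if
there is one. Events involving $w^*$ are understood to include its existence.
Changing variables conditionally on the innovations, we get
\begin{equation}\label{rice}
P(w^*\in A)=E\int_{A\cap\B}\kappa(\Phi(w))\mathcal J(w)\,dw
\end{equation}
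for any Borel set $A$, which may depend measurably on the innovations.

\textit{Step 2: the law of the root.} Let $w^\dagger=w^\circ+\sigma M^{-1}\zeta$. Its
density is $\pi(w)=\det M\cdot E\kappa(Mw-W^\circ)$. By (I3) and Markov's inequality,
$P(w^\dagger\notin\B)\le L\delta_n$.

Consider a tuple $\mathbf t$ whose gaps all exceed $m$. There are
$n^d\{1+O(m/n)\}/d!$ such tuples. The pairs $(\bar Z_{t_i},\gamma_{t_i}(w))$ are then
i.i.d., so \eqref{means} gives
\begin{equation}\label{detmean}
E\omega_{\mathbf t}=d!\det E\{\gamma_t(w)\bar Z_t\bar Z_t'\}
=d!\det M+O(L\br w/\sqrt n).
\end{equation}
Let $H=I\setminus\bigcup_i[t_i-m,t_i+m]$, and let $\mathcal E$ be the event that
$e_j\le\sqrt n$ for all $j\in I\setminus H$. Since $\kappa\ge0$, Lemma \ref{smooth}
gives
\[
E\{\omega_{\mathbf t}\kappa(\Phi(w))\}
\ge E\{\omega_{\mathbf t}\one_{\mathcal E}\kappa(\Phi(w))\}
=E\{\omega_{\mathbf t}\one_{\mathcal E}K(\Phi(w))\}+O(n^{-\infty}).
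\]
On $\mathcal E$ we have $\|\Phi-\Phi_H\|\le L$, and always
$\one_{\mathcal E^c}\le n^{-1/2}\sum_{j\in I\setminus H}e_j$. Hence
\[
|\one_{\mathcal E}K(\Phi(w))-K(\Phi_H(w))|
\le Ln^{-1/2}\sum_{j\in I\setminus H}(1+e_j)\Upsilon(\Phi_H(w)).
\]
Multiply by $\omega_{\mathbf t}\le C\prod_i\gamma_{t_i}$ and integrate out
$\varepsilon_{t_1},\dots,\varepsilon_{t_d}$. Neither $\Phi_H$ nor any $a_{t_i}$
depends on these variables, and $e_{t_i}\le C$ whenever $\gamma_{t_i}\ne0$. The
expectation is therefore at most
\[
Ln^{-1/2}\sum_{j\in I\setminus H}E\{(1+e_j)\Upsilon(\Phi_H(w))\}.
\]
By \eqref{shift}, its integral over $\B$ is at most $L/\sqrt n$; H\"older's
inequality handles the exceptional event.

Finally, $\omega_{\mathbf t}$ and $\Phi_H(w)$ are independent. We combine
\eqref{detmean}, \eqref{shift}, \eqref{integral}, Lemma \ref{compare} and the second
part of Lemma \ref{smooth} to get
\[
\int_\B\big|E\{\omega_{\mathbf t}K(\Phi_H(w))\}-d!\,\pi(w)\big|\,dw\le L\delta_n .
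\]
Sum over these tuples in \eqref{rice} and discard the others, whose contribution is
nonnegative. For every nonrandom Borel set $A$, we obtain
\begin{equation}\label{lower}
P(w^*\in A)\ge P(w^\dagger\in A)-L\delta_n .
\end{equation}

\textit{Step 3: boundaries of convex sets.} Let $A$ be convex, and put
$\mathrm d_A(w)=\min\{1,\operatorname{dist}(w,\partial A)\}$. For $x\le1$, the
$x$-neighborhood of the boundary of a convex subset of a fixed cube has volume at
most $Cx$. Intersecting $A$ with a concentric cube of side four, we see that
$\{\mathrm d_A\le x\}$ meets any unit cube in volume at most $C\min(1,x)$. Sum over
unit cubes and use $\br w\le C\br y\br{Mw-y}$. For all $x\ge0$ and $y$, this gives
\begin{equation}\label{shell}
\int\one\Big\{\mathrm d_A(w)\le\frac{L\max(x,\br w^2)}{\sqrt n}\Big\}
\Upsilon(Mw-y)\,dw\le L\min\Big(1,\frac{x+\br y^2}{\sqrt n}\Big).
\end{equation}

The event $\{\mathrm d_A(w)\le\Delta(w)\}$ is the union of
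\[
\mathcal E_j(w)=\{\mathrm d_A(w)\le L_*\max(\Lambda_j,\br w^2)/\sqrt n\},
\qquad j=0,1,2.
\]
Each $\Lambda_j$ does not depend on the innovations in some run of at least $n/3$
indices of $I$. Thus Lemma \ref{smooth} applies to
$\omega=\one_{\mathcal E_j(w)}\omega_{\mathbf t}(w)$ for every $\mathbf t$. By
\eqref{rice}, \eqref{envelope}, \eqref{shift} and the typical bound
$\mathcal J\le L$,
\begin{align*}
P\{\mathrm d_A(w^*)\le\Delta(w^*)\}
&\le\sum_{j=0}^2E\int_\B\one_{\mathcal E_j(w)}K(\Phi(w))\mathcal J(w)\,dw
+O(n^{-\infty})\\
&\le L\sum_{j=0}^2E\int_\B\one_{\mathcal E_j(w)}\Upsilon(Mw-W_I)\,dw+O(n^{-\infty}).
\end{align*}
This is at most $L\delta_n$ by \eqref{shell}, \eqref{Lambda} and \eqref{integral}.
Lemma \ref{smooth} also gives $\pi(w)\le LE\Upsilon(Mw-W^\circ)+O(n^{-\infty})$.
Integrating over $\B$ and using \eqref{shell} again, we find
\begin{equation}\label{shell2}
P\{\mathrm d_A(w^\dagger)\le L/\sqrt n\}\le L\delta_n .
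\end{equation}

\textit{Step 4: conclusion.} Suppose that $\|\zeta\|\le m^2$, that the event of Lemma
\ref{root} holds, and that $\mathrm d_A(w^*)>\Delta(w^*)$. Then $\Delta(w^*)<1$, and
that lemma shows that $\wh w\in A$ if and only if $w^*\in A$. Apply \eqref{lower} to
$A$ and to its complement. Together with Step 3, this yields
$|P(\wh w\in A)-P(w^\dagger\in A)|\le L\delta_n$. Typically
$\|w^\dagger-w^\circ\|\le L/\sqrt n$, so \eqref{shell2} allows us to replace
$w^\dagger$ by $w^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
By Theorem \ref{main} with $r=2$, it suffices to prove both bounds for $u^\circ$. The
matrix $\Sigma_1$ is nonsingular, because $M$ is invertible and $Y_t$ was shown to be
nondegenerate in Lemma \ref{smooth}.

Let $\lambda=E\{\|U_t\|^2\min(1,\|U_t\|/\sqrt n)\}$. Since
$\|U_t\|\le C(1+e_t)\br{D_t}$, independence and (F2) give
$\lambda\le C(\lambda_n+n^{-1/2})$. Replace each $U_i^\circ$ by
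$U_i^\circ\one(\|U_i^\circ\|\le\sqrt n)$. This changes $u^\circ$ with probability at
most $\lambda$. It changes the mean and covariance of $u^\circ$ by $O(\lambda)$, and
so changes the corresponding normal law by $O(\lambda)$ in total variation. The
truncated summands have third absolute moments at most $\sqrt n\lambda$. For i.i.d.\
centered vectors $X_i$ with identity covariance, Bentkus (2003) gives
\[
\D\Big(n^{-1/2}\sum_{i=1}^nX_i,\,N(0,\mathrm{Id})\Big)\le CE\|X_1\|^3/\sqrt n .
\]
The upper bound follows.

Now let $p\ge1$ and $b\ne0$. The $(1,1)$ entry of $\Gamma$ is positive, so
$E(B_tB_t')=b^2\Omega^{-1}\Gamma J^{-1}\Gamma'\Omega^{-1}\ne0$. Choose a coordinate in
which $B_t$ is not a.s.\ zero. Let $X$ be that coordinate of $U_t$, let
$\varsigma^2=EX^2$, and let $X^s$ be $X$ minus an independent copy. Since
$U_t-(e_t-1)B_t$ is bounded, there is an event of positive probability, independent
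of $e_t$, on which
\begin{equation}\label{big}
|X^s|\ge ce_t\one(e_t\ge C).
\end{equation}
Let $\varphi_n$ be the characteristic function of the same coordinate of $u^\circ$.
Define
\[
\beta_n(\xi)=nE\{\cos(\xi X^s/\sqrt n)-1+(\xi X^s)^2/(2n)\}\in[0,\varsigma^2\xi^2].
\]
For $|\xi|\le\log n$,
\[
|\varphi_n(\xi)|^2=\Big(1-\frac{\varsigma^2\xi^2-\beta_n(\xi)}n\Big)^n
\ge e^{-\varsigma^2\xi^2}\{1+\beta_n(\xi)-C\xi^4/n\}.
\]
Since $\cos x-1+x^2/2\ge c\min(x^2,x^4)$, inequality \eqref{big} gives
$\beta_n(\xi)\ge c\underline\lambda_n-C/n$ for $1\le\xi\le2$.

For a distribution function $F$ with characteristic function $\wh F$, let
\[
\mathcal I(F)=\iint e^{-(x-y)^2/2}\,dF(x)\,dF(y)
=\frac1{\sqrt{2\pi}}\int|\wh F(\xi)|^2e^{-\xi^2/2}\,d\xi .
\]
Integration by parts gives $|\mathcal I(F_1)-\mathcal I(F_2)|\le4\sup|F_1-F_2|$. By
the preceding estimates, the values of $\mathcal I$ at the chosen coordinate of
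$u^\circ$ and at $N(0,\varsigma^2)$ differ by at least $c\underline\lambda_n-C/n$.
Half-spaces are convex, so the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
Theorem \ref{main} gives $\D(\wh u,u^\circ)\to0$, and $\D$ is unchanged by a common
rescaling. It therefore suffices to treat $u^\circ$.

(i) Here $U_t=f_0^{-1}\psi_\tau(\varepsilon_t-b)\Omega^{-1}Z_t$ is bounded, and the
central limit theorem applies.

(ii) Sufficiency follows from Theorem \ref{normal}. Conversely, let $u^\circ$ be
tight, and define $X^s$ and $\varphi_n$ as in the preceding proof. For some $\xi>0$ we
have $|\varphi_n(\xi)|^2\ge1/2$ for all $n$. Hence
$nE\{1-\cos(\xi X^s/\sqrt n)\}\le\log2$. Fatou's lemma gives $E(X^s)^2<\infty$.
Inequality \eqref{big}, which did not use a fourth moment, then gives
$Ee_t^2<\infty$.

(iii) Both $B_t$ and $U_t-e_tB_t$ have all moments, and $B_t$ is independent of $e_t$.
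By Breiman's lemma, $nP(U_t/c_n\in\cdot)$ converges vaguely, away from the origin, to
$E\int_0^\infty\one(xB_t\in\cdot)\mu x^{-\mu-1}dx$. For centered i.i.d.\ vectors and
$1<\mu<2$, this implies that $c_n^{-1}\sum_{i=1}^nU_i^\circ$ converges to the centered
stable law with that L\'evy measure. See Resnick (2007, Chapter 7) for both results.
\end{proof}

\begin{proof}[Proof of Corollary \ref{forecast}]
Let $\bar g=(\bar Z_{n+1}'/(2b),\bar G_{n+1}'/2)'$. Since $\theta_0'\bar Z_{n+1}=1$, we
have $c\le\|\bar g\|\le Cm$. Suppose that $\|\zeta\|\le m^2$, $\Delta(w^*)\le1$, and
the event of Lemma \ref{root} holds. As $T^{-1}$ is multiplicative, \eqref{threshold}
with $t=n+1$ gives
\[
\sqrt n(\wh Q_{n+1}/Q_{n+1}-1)=\bar g'\wh w+O(L\br{\wh w}^2/\sqrt n)
=\bar g'w^*+O(L\Delta(w^*)).
\]
The half-space $A=\{w:\bar g'w\le x\}$ depends only on
$\varepsilon_{n-m+1},\dots,\varepsilon_n$. It is independent of $w^*$ and $w^\dagger$,
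so \eqref{lower} and \eqref{shell2} apply to it by conditioning. These indices lie
outside $I$, so Step 3 also applies, with $L\Delta$ in place of $\Delta$. As in Step
4,
\[
\big|P\{\sqrt n(\wh Q_{n+1}/Q_{n+1}-1)\le x\}-P(\bar g'w^\dagger\le x)\big|
\le L\delta_n .
\]
When $w^\dagger\in\B$, Lemma \ref{memory}(ii) shows that typically
$|\bar g'w^\dagger-g'w^\circ|\le L/\sqrt n$. The result follows from \eqref{shell2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
If $P(e_t>x)=O(x^{-2-\nu})$, integration by parts gives $\lambda_n=O(n^{-\nu/2})$. In
the other direction, $\underline\lambda_n\ge nP(e_t>\sqrt n)$. Since
$L/\sqrt n=o(n^{-\nu/2})$, both claims follow from Theorem \ref{normal} and the
monotonicity of the tail probability.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate
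M-estimates. \textit{Ann. Statist.} 28, 275--297.

Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension.
\textit{J. Statist. Plann. Inference} 113, 385--402.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and
estimation. \textit{Bernoulli} 9, 201--227.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity.
\textit{J. Econometrics} 31, 307--327.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some
nonnegative time series. \textit{J. Econometrics} 52, 115--127.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH
and ARMA-GARCH processes. \textit{Bernoulli} 10, 605--637.

Francq, C. and Zako\"ian, J.-M. (2015). Risk-parameter estimation in volatility
models. \textit{J. Econometrics} 184, 158--173.

Freedman, D. A. (1975). On tail probabilities for martingales. \textit{Ann. Probab.}
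3, 100--118.

Hall, P. (1982). \textit{Rates of Convergence in the Central Limit Theorem}. Pitman.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed
errors. \textit{Econometrica} 71, 285--317.

H\"ormann, S. (2008). Augmented GARCH sequences: dependence structure and
asymptotics. \textit{Bernoulli} 14, 543--561.

Ibragimov, I. A. (1966). On the accuracy of Gaussian approximation to the
distribution functions of sums of independent variables. \textit{Theory Probab.
Appl.} 11, 559--579.

Ingham, A. E. (1934). A note on Fourier transforms. \textit{J. London Math. Soc.} 9,
29--32.

Jirak, M. (2016). Berry--Esseen theorems under weak dependence. \textit{Ann. Probab.}
44, 2024--2063.

Lahiri, S. N. and Sun, S. (2009). A Berry--Esseen theorem for sample quantiles under
weak dependence. \textit{Ann. Appl. Probab.} 19, 108--126.

Lee, S. and Noh, J. (2013). Quantile regression estimator for GARCH models.
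\textit{Scand. J. Statist.} 40, 2--20.

Lei, C. and Zhu, Q. (to appear). On efficient estimation for Value-at-Risk via
location-scale time series models. \textit{Statist. Sinica},
doi:10.5705/ss.202024.0167.

Mikosch, T. and Straumann, D. (2006). Stable limits of martingale transforms with
application to the estimation of GARCH parameters. \textit{Ann. Statist.} 34,
493--522.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes.
\textit{Ann. Statist.} 40, 1714--1736.

Resnick, S. I. (2007). \textit{Heavy-Tail Phenomena}. Springer.

Shao, Q.-M. and Zhang, Z.-S. (2022). Berry--Esseen bounds for multivariate nonlinear
statistics with applications to M-estimators and stochastic gradient descent
algorithms. \textit{Bernoulli} 28, 1548--1576.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a
sum of random variables, $1\le r\le2$. \textit{Ann. Math. Statist.} 36, 299--303.

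Wang, G., Zhu, K., Li, G. and Li, W. K. (2022). Hybrid quantile estimation for
asymmetric power GARCH models. \textit{J. Econometrics} 227, 264--284.

Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized
autoregressive conditional heteroscedasticity models. \textit{J. Amer. Statist.
Assoc.} 104, 1696--1712.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation
for time series models with conditional heteroscedasticity. \textit{J. R. Statist.
Soc. B} 80, 975--993. Numbering refers to arXiv:1610.07453 (October 2016).
\endgroup
\end{document}
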